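# Optimal Randomization for Permutation Tests That Leverage External Data

Claude

*Autonomous unpublished manuscript*

## Abstract

External control data are often proposed as a reason to enroll fewer patients in a randomized trial, or to assign fewer of them to the control arm. The permutation test of Ren et al. (2025) uses such data and keeps its level however biased they are. It also maximizes the Bayesian expected power once the randomization scheme has been fixed. Here we ask which scheme is best and how much power it delivers. We solve this problem asymptotically for trials with many subgroups or biomarkers, optimizing jointly over all valid tests and all schemes that do not depend on the trial's outcomes. When the external data determine the control outcome distribution, the optimal noncentrality is exactly half that of a single-arm study that trusts these data. This holds for any type of outcome, provided the subgroups are independent and individually negligible. In the normal linear model with an isotropic prior we find the optimal treated fraction in closed form. It is $1/2$ without external data, $2/3$ when the external dataset is as large as the trial, and $1/\sqrt2$ with unlimited external data. In the last case the required sample size is halved, and no design can do better. We also give a finite-sample bound, and an example in which response-adaptive randomization exceeds the factor of one half.

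## 1 Introduction

Patients treated with the standard of care in earlier studies carry information about the control arm of a new randomized clinical trial (RCT). Designs that exploit these external data (ED) have a long history (Pocock, 1976; Ventz et al., 2022). Their main difficulty is that the external patients may differ from the trial patients in unmeasured ways. Kopp-Schneider et al. (2020) showed that, when a uniformly most powerful test exists, strict control of false positives leaves no room for a gain in power. With treatment effects that vary across subgroups there is usually no such test. For this setting Ren et al. (2025) introduced the ED augmented permutation test (ED-PT), which is exact for arbitrary ED and maximizes the Bayesian expected power (BEP). Randomization tests with external controls have also been developed by Zhu et al. (2025).

The optimality of the ED-PT refers to a given randomization scheme. Ren et al. mention that ED might support assigning two or three patients to the experimental arm for each control, and they compute limiting power functions at given ratios. They do not determine the best design. The answer is not evident, because the randomized controls have two roles. They inform on the control therapy, and in this role the ED can replace them. They also generate the reference distribution of the test, and in this role nothing can replace them.

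Existing design results address other questions. The sample size formulas of Zhu et al. (2026) assume that the external controls in use are exchangeable with the trial's controls given covariates. Krieger et al. (2020) and Yanagi and Sei (2022) relate the power of difference-in-means randomization tests to the design, without ED. Kallus (2021) minimizes variance over designs that support a randomization test. To our knowledge, the joint optimization of the design and of an exact test with ED has not been studied.

We first reduce this optimization, for many independent subgroups, to finding the smallest ball that contains a set of likelihood ratios (Proposition 1). With large ED the radius of this ball is half the noncentrality of a single-arm study, whatever the outcome model (Proposition 2). In the normal linear model we allow ED of any size and continuous covariates. There, complete randomization with an explicit ratio is optimal among all designs, in both the Bayesian and the maximin sense (Proposition 3). Proposition 4 treats any number of covariates and any effect size, using the expected logarithm of the $p$-value as the criterion.

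Several tools are borrowed. The analysis of a permutation distribution through two independent permutations is due to Hoeffding (1952). The characterization of optimal designs follows the pattern of Kiefer and Wolfowitz (1960). Bounding all designs with one auxiliary outcome distribution is a standard device in channel coding (Polyanskiy et al., 2010). The all-or-none design in Section 2.3 is analogous to on-off signaling over fading channels at low signal-to-noise ratio (Sethuraman et al., 2009).

## 2 Method

### 2.1 Notation

The RCT has $n$ patients, with pre-treatment profiles $X$, assignments $A\in\{0,1\}^n$ and outcomes $Y$. The value $A_i=1$ indicates the experimental therapy. We condition on $X$ and on the ED, denoted by $\mathcal D_E$. As in Ren et al. (2025), a working model specifies outcome densities $q_\theta$, and the ED enter through the posterior $\pi(\theta\mid\mathcal D_E)$. Given $A=a$, the predictive distribution $P_a$ of $Y$ has density
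$$
m(y,a)=\int\prod_{i=1}^n q_\theta(y_i\mid x_i,a_i)\,\pi(\theta\mid\mathcal D_E)\,d\theta .
$$
We write $P_0$ and $P_1$ when all patients receive the control or the experimental therapy, and $\mathbb E_0$ for expectation under $P_0$.

A *design* $\nu$ is any distribution of $A$. It may depend on $X$ and $\mathcal D_E$, so stratification, matching and rerandomization are included. Under the null hypothesis $H_0$, the vector $Y$ is independent of $A$ and has an arbitrary distribution. A test $\phi(y,a)\in[0,1]$ therefore has level $\alpha\in(0,1)$ if and only if
$$
\sum_a\nu(a)\phi(y,a)\le\alpha\qquad\text{for every }y. \tag{1}
$$
Its BEP is $\sum_a\nu(a)\int\phi(y,a)\,dP_a(y)$.

By the Neyman–Pearson lemma, applied for each $y$, the best test rejects when $m(Y,A)$ falls in the upper $\alpha$ tail of $m(Y,A')$, $A'\sim\nu$, with randomization on ties. For *complete randomization*, which treats a uniformly chosen subset of fixed size, this test is the ED-PT (Lehmann and Stein, 1949; Ren et al., 2025, Proposition 1). We keep the name for all designs. Let $\mathrm{BEP}(\nu)$ be the BEP of this test. Our object of study is
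$$
\mathrm{BEP}^*=\sup_\nu \mathrm{BEP}(\nu).
$$

Limits refer to a sequence of trials with $n\to\infty$, and the index $n$ is suppressed. We write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\Psi(\rho)=\Phi(\rho-z_\alpha)$. A procedure with limiting power $\Psi(\rho)$ has *noncentrality* $\rho$.

### 2.2 Optimal Randomization for RCTs with Many Subgroups

Suppose that the patients are partitioned into $K$ subgroups, and let $a_k$ be the vector of assignments in subgroup $k$. We assume the following.

**(A1)** $P_a=\bigotimes_k P_{k,a_k}$, and each $P_{k,a}$ has a density $1+S_{k,a}$ with respect to $P_{k,0}$.

**(A2)** $\sum_k\max_a\|S_{k,a}\|^2$ is bounded, and $\sum_k\max_a\mathbb E_0(|S_{k,a}|-\epsilon)_+^2\to0$ for every $\epsilon>0$.

Norms and inner products of functions of $Y$ are those of $L^2(P_0)$. Assumption (A2) is a Lindeberg condition, which requires that no single subgroup carries appreciable evidence. The subgroups may have any sizes and different outcome models.

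For a distribution $\nu_k$ of the assignments in subgroup $k$, define
$$
\rho_k^2(\nu_k)=\sum_a\nu_k(a)\Big\|S_{k,a}-\sum_{a'}\nu_k(a')S_{k,a'}\Big\|^2 .
$$
Let $\nu_k^*$ maximize this concave quadratic function, and set $R_k=\rho_k(\nu_k^*)$.

**Proposition 1.** *Assume (A1) and (A2).*

*(i) If $\sum_k\rho_k^2(\nu_k)\to\rho^2$, then $\mathrm{BEP}(\bigotimes_k\nu_k)\to\Psi(\rho)$.*

*(ii) $R_k$ is the radius of the smallest ball that contains all the functions $S_{k,a}$. If $\sum_kR_k^2\to R^2$, then $\mathrm{BEP}^*\to\Psi(R)$, and $\bigotimes_k\nu_k^*$ attains this limit.*

In particular, dependence between the assignments of different subgroups cannot increase the optimal limiting power. All proofs are in the supplementary materials.

### 2.3 Large External Datasets

We next describe the limit of a large external dataset.

**(A3)** For every $i$, the control density $q_\theta(\cdot\mid x_i,0)$ is the same for all $\theta$ in the support of $\pi(\theta\mid\mathcal D_E)$.

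This assumption concerns only the working model. The test must still satisfy (1).

An investigator who trusted the ED could treat every patient and test $P_0$ against $P_1$. This single-arm study is our benchmark. To compare it with RCTs we use the orthogonal decomposition of Hoeffding (1948),
$$
S_{k,1}=\sum_{\mathcal I}\eta_{\mathcal I}.
$$
Here $\mathcal I$ ranges over the nonempty sets of patients in subgroup $k$. The function $\eta_{\mathcal I}$ depends on $(Y_i)_{i\in\mathcal I}$ and integrates to zero in each argument under $P_0$. Let $\Delta_j^2$ be the sum of $\|\eta_{\mathcal I}\|^2$ over all subgroups and all sets of size $j$.

**Proposition 2.** *Assume (A1)–(A3) and $\sum_k\|S_{k,1}\|^2\to\Delta^2$. The most powerful test in the single-arm study has limiting power $\Psi(\Delta)$, and*
$$
\mathrm{BEP}^*\to\Psi(\Delta/2).
$$
*The limit is attained by assigning each entire subgroup to one arm with an independent fair coin. If instead patients are treated independently with probability $p$, the squared noncentrality of the ED-PT is the limit, when it exists, of*
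$$
\sum_{j\ge1}\Delta_j^2\,p^j(1-p^j). \tag{2}
$$

Expression (2) has a simple interpretation. Evidence that involves $j$ patients jointly is present only if all of them are treated. It can be separated from a bias in the ED only if the randomization might have left one of them untreated. The best compromise treats all $j$ patients with probability $1/2$.

### 2.4 Optimal Randomization with Binary Outcomes

Consider subgroups of fixed size $\ell\ge2$ with control response rate $w_0\in(0,1)$. Under the experimental therapy the rates are $w_0+\gamma_k$, where the $\gamma_k$ are independent copies of a variable $\gamma$ whose support shrinks to zero. The likelihood ratio of a treated patient is $1+\gamma_k(Y_i-w_0)/\{w_0(1-w_0)\}$. Expanding the product over patients gives
$$
\Delta_j^2=K\binom{\ell}{j}\frac{(\mathbb E\gamma^j)^2}{\{w_0(1-w_0)\}^j}.
$$
If $\Delta_1$ and $\Delta_2$ converge, then $\Delta_j\to0$ for $j\ge3$. Assumption (A2) holds because $S_{k,a}\to0$ uniformly. Expression (2) reduces to
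$$
\Delta_1^2\,p(1-p)+\Delta_2^2\,p^2(1-p^2).
$$

With a homogeneous effect only the first term remains. Then $p=1/2$ is optimal, and Proposition 2 gives the familiar factor between two-arm and single-arm $z$-tests. With $\mathbb E\gamma=0$ only the second term remains. Then simple randomization with $p=1/\sqrt2$ is optimal among all designs, since it treats each *pair* of patients with probability $1/2$. The choice $p=(\sqrt5-1)/2$ equalizes the two coefficients. It retains a fraction $4(\sqrt5-2)>0.94$ of the optimal squared noncentrality for all $\Delta_1,\Delta_2$.

*Response-adaptive randomization.* Outcome-dependent assignments can improve the power of randomization tests (Ham and Qiu, 2022), and they can exceed the bound in Proposition 2. In Proposition 1 the label $a$ may also denote a rule that assigns the patients of a subgroup sequentially. The proof is unchanged, because without treatment effects $Y$ is independent of the rule that is drawn.

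Take $\ell=3$, $w_0=1/2$, and $\gamma=\pm\delta/2$ with equal probabilities, so that $\Delta^2=\lim 3K\delta^4$. Write $Z_i=2Y_i-1$. In each subgroup draw one of the following rules.

- With probability $1/2$, treat all three patients. Then $S=\delta^2(Z_1Z_2+Z_1Z_3+Z_2Z_3)$.
- With probability $1/4$ each, treat only the first or only the second of the first two patients, and treat the third if and only if $Y_1\ne Y_2$. Then $S=\pm\delta^2Z_1Z_3\mathbb I(Y_1\ne Y_2)$, with opposite signs for the two rules.

We obtain $\rho_k^2=(3/2+1/4-3/4)\delta^4=\delta^4$. The noncentrality is $\Delta/\sqrt3$, which exceeds $\Delta/2$ when $\Delta>0$.

### 2.5 Optimal Randomization with Normally Distributed Outcomes

*Working model.* We now allow ED of any size and arbitrary covariates. Let $U$ be an $n\times K$ matrix with orthonormal columns that span the trial's covariates, including the intercept. Let $D_a=\mathrm{diag}(a)$. Given the ED,
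$$
Y=\mu+U\beta+D_aU\gamma+\varepsilon,\qquad
\beta\sim N\Big(0,\tfrac{1-\lambda}{\lambda}I_K\Big),\quad
\gamma\sim N(0,sI_K),\quad
\varepsilon\sim N(0,I_n). \tag{3}
$$
The three random vectors are independent, $\mu$ is known, $0<\lambda\le1$ and $s>0$.

This is the linear model with treatment–biomarker interactions of Ren et al. (2025, Section 2.5), with a flat prior on the control coefficients and a $g$-prior on the treatment coefficients. If $n_E$ external controls have the same covariate second moments as the trial patients, then
$$
\lambda=\frac{n_E}{n+n_E}.
$$
An additional $N(0,\omega I_K)$ discrepancy between the two control regressions replaces $(1-\lambda)/\lambda=n/n_E$ by $n/n_E+\omega$. The limit $\lambda\to0$ represents a trial without ED. The prior mean of the average squared treatment effect is $\sigma^2=Ks/n$.

*Asymptotic analysis.* We assume the following.

**(B1)** $K\to\infty$ and $s(K/2)^{1/2}\to c\in(0,\infty)$. The parameter $\lambda$ has a limit in $[0,1]$, also denoted by $\lambda$.

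**(B2)** The largest leverage $h=\max_i(UU^\intercal)_{ii}$ tends to zero.

Define
$$
J_\lambda(p)=p\big[(1-p)\{1+(2\lambda-1)p\}\big]^{1/2},\qquad
p_\lambda=\frac{2}{3(1-\lambda)+(9\lambda^2-2\lambda+1)^{1/2}}. \tag{4}
$$
Also let $B_a=U^\intercal D_aU$. When the covariates are subgroup indicators, the eigenvalues of $B_a$ are the treated fractions of the subgroups.

**Proposition 3.** *Assume (3), (B1) and (B2).*

*(i) Under complete randomization with treated fraction tending to $p\in(0,1)$, the BEP of the ED-PT tends to $\Psi\{cJ_\lambda(p)\}$.*

*(ii) $\mathrm{BEP}^*\to\Psi\{cJ_\lambda(p_\lambda)\}$. Thus complete randomization with fraction $p_\lambda$ is asymptotically optimal among all designs.*

*(iii) If $\lambda<1$, every asymptotically optimal design satisfies $K^{-1}\|B_A-p_\lambda I_K\|_F^2\to0$ in probability.*

*(iv) Let $\Gamma=\{\gamma:\big|\|\gamma\|^2/(Ks)-1\big|\le K^{-1/4}\}$. The supremum over designs and $\alpha$-level tests of the minimum power over $\gamma\in\Gamma$ also tends to $\Psi\{cJ_\lambda(p_\lambda)\}$. A permutation test with the design in (ii) attains this limit.*

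In (iv) the power at $\gamma$ averages over $\beta$. This is the frequentist power when the ED are unbiased, because $\beta$ is then their sampling error.

Since $c=\lim n\sigma^2/(2K)^{1/2}$, the noncentrality is proportional to the sample size. This gives the following comparison.

**Corollary 1.** *Let $e(\lambda)=4J_\lambda(p_\lambda)$. In the setting of Proposition 3, an optimally randomized trial with $n$ patients and ED has the same limiting BEP as an optimally randomized trial with $e(\lambda)n$ patients, no ED, and the same $K$ and $\sigma^2$. As $\lambda$ increases from $0$ to $1$, the fraction $p_\lambda$ increases from $1/2$ to $1/\sqrt2$, and $e(\lambda)$ increases from $1$ to $2$.*

*Any number of covariates and any effect size.* Outside (B1) we measure the evidence by $-\log\mathtt{pv}$, where $\mathtt{pv}$ is a $p$-value. We call it valid if $\mathbb I(\mathtt{pv}\le\alpha)$ satisfies (1) for every $\alpha$. Expectations below refer to $A\sim\nu$ and $Y\sim P_A$, and $\mathrm{MI}(\nu)$ is the mutual information between $A$ and $Y$. Set $t(p)=p-(1-\lambda)p^2$ and
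$$
C(\lambda,s)=\frac12\max_{0\le p\le1}\left\{sp(1-p)-\log\frac{1+s\,t(p)}{1+s\lambda p^2}\right\}. \tag{5}
$$

**Proposition 4.** *Assume (3), and write $C=C(\lambda,s)$.*

*(i) For all $n$ and $K$, every design and every valid $p$-value satisfy*
$$
\mathrm{MI}(\nu)\le KC,\qquad \mathbb E(-\log\mathtt{pv})\le KC+\log(KC+2)+2 .
$$

*(ii) The maximizer $p_{\lambda,s}$ in (5) is unique and lies in $[1/2,p_\lambda]$. Moreover, $C(\lambda,s)\le C\{0,e(\lambda)s\}$.*

*(iii) The $p$-value of the ED-PT satisfies $\mathbb E(-\log\mathtt{pv})\ge\mathrm{MI}(\nu)$. If $K,\lambda,s$ are fixed and (B2) holds, complete randomization with fraction tending to $p_{\lambda,s}$ has $\mathrm{MI}(\nu)\to KC$.*

Recall that $s$ is proportional to $n$. On the scale of $C$, the ED are therefore worth at most a factor $e(\lambda)\le2$ in sample size, for every effect size.

## 3 Randomization Ratios and Sample Sizes

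Table 1 evaluates (4). The efficiency $4J_\lambda(p)$ is the factor by which a balanced trial without ED must be enlarged to match the ED-PT. For the ratios 1:1, 2:1 and 3:1 (experimental to control) it equals $(1+2\lambda)^{1/2}$, $\frac89(1+4\lambda)^{1/2}$ and $\frac34(1+6\lambda)^{1/2}$.

| $n_E/n$ | 0 | 1/4 | 1/2 | 1 | 2 | 5 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Optimal fraction $p_\lambda$ | 0.500 | 0.592 | 0.634 | 0.667 | 0.686 | 0.699 | 0.707 |
| Efficiency, optimal design | 1.00 | 1.21 | 1.36 | 1.54 | 1.70 | 1.86 | 2.00 |
| Efficiency, 1:1 | 1.00 | 1.18 | 1.29 | 1.41 | 1.53 | 1.63 | 1.73 |
| Efficiency, 2:1 | 0.89 | 1.19 | 1.36 | 1.54 | 1.70 | 1.85 | 1.99 |
| Efficiency, 3:1 | 0.75 | 1.11 | 1.30 | 1.50 | 1.68 | 1.84 | 1.98 |

**Table 1.** Optimal treated fractions and limiting efficiencies under (B1) and (B2).

The ratio 2:1 is exactly optimal when $n_E=n$, and it is better than 3:1 for every size of the ED. If the ED are discarded after a trial has been randomized with fraction $p_\lambda$, the remaining efficiency is $4p_\lambda(1-p_\lambda)\ge2(\sqrt2-1)\approx0.83$.

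The table describes many covariates with small individual effects. With a few subgroups, useful power requires a large $s$, and Proposition 4 points to less unbalanced designs. For $\lambda=1$, the fraction $p_{1,s}$ solves $1+sp^2=2p^2(1+sp)$. It is about $0.66$ at $s=1$ and $0.55$ at $s=12$.

## 4 Discussion

For an exact test, the value of external controls has a sharp limit, and in the normal model ordinary unbalanced randomization reaches it. The level of the tests does not depend on the working model, but the statements about power do, and biased ED can reduce the power. The all-or-none design of Proposition 2 has no concurrent controls within subgroups, so it serves mainly as a benchmark. The null hypothesis throughout is the absence of any treatment effect, and a rejection does not by itself establish a benefit.

Two questions remain open. One is the design that maximizes the BEP at a fixed level when $K$ is small. The other is the largest constant that can replace $1/2$ in Proposition 2 under response-adaptive randomization, which is at least $1/\sqrt3$ by Section 2.4.

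## References

Ham, D. W. and J. Qiu (2022). Hypothesis testing in adaptively sampled data: ART to maximize power beyond iid sampling. arXiv:2205.02430.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann Math Stat 19*, 293–325.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann Math Stat 23*, 169–192.

Kallus, N. (2021). On the optimality of randomization in experimental design: How to randomize for minimax variance and design-based inference. *JRSS-B 83*, 404–409.

Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems. *Can J Math 12*, 363–366.

Kopp-Schneider, A., S. Calderazzo, and M. Wiesenfarth (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. *Biom J 62*, 361–374.

Krieger, A. M., D. Azriel, M. Sklar, and A. Kapelner (2020). Improving the power of the randomization test. arXiv:2008.05980.

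Lehmann, E. L. and C. Stein (1949). On the theory of some non-parametric hypotheses. *Ann Math Stat 20*, 28–45.

Pocock, S. J. (1976). The combination of randomized and historical controls in clinical trials. *J Chronic Dis 29*, 175–188.

Polyanskiy, Y., H. V. Poor, and S. Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans Inf Theory 56*, 2307–2359.

Ren, B., F. Ferrari, S. Fortini, S. Ventz, and L. Trippa (2025). Leveraging external data for testing experimental therapies with biomarker interactions in randomized clinical trials. arXiv:2506.04128.

Sethuraman, V., L. Wang, B. Hajek, and A. Lapidoth (2009). Low-SNR capacity of noncoherent fading channels. *IEEE Trans Inf Theory 55*, 1555–1571.

Ventz, S., S. Khozin, B. Louv, J. Sands, P. Y. Wen, et al. (2022). The design and evaluation of hybrid controlled trials that leverage external data and randomization. *Nat Commun 13*, 5783.

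Yanagi, M. and T. Sei (2022). Improving randomization tests under interference based on power analysis. arXiv:2203.10469.

Zhu, K., S. Yang, and X. Wang (2025). Enhancing statistical validity and power in hybrid controlled trials: A randomization inference approach with conformal selective borrowing. arXiv:2410.11713.

Zhu, K., S. Yang, and X. Wang (2026). Power and sample size calculations for hybrid controlled trials. arXiv:2608.26475.

---

# Supplementary materials

## SM1 Limiting power under a general design

Let $L_a=dP_a/dP_0$. Suppose that $S_a$ are functions of $Y$ with mean zero under $P_0$, that $\max_a\|S_a\|$ is bounded, and that the following conditions hold.

**(C1)** For every sequence of assignments $a$, $\log L_a-S_a+\|S_a\|^2/2\to0$ in $P_0$-probability.

**(C2)** For every sequence $S=\sum_ac_aS_a$ with $\sum_a|c_a|$ bounded, $\mathbb E_0e^{\mathrm iS}-e^{-\|S\|^2/2}\to0$.

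**Lemma SM1.** *(a) Let $\bar S$ be a convex combination of the $S_a$ with $\limsup\max_a\|S_a-\bar S\|\le R$. Then $\limsup\mathrm{BEP}^*\le\Psi(R)$. If $\mathrm{BEP}(\nu)\to\Psi(R)$, then $\|S_A-\bar S\|\to R$ in probability for $A\sim\nu$.*

*(b) Let $A,A'$ be independent draws from $\nu$. If $\|S_A\|^2\to v$ and $\langle S_A,S_{A'}\rangle\to w$ in probability, for constants $v,w$, then $\mathrm{BEP}(\nu)\to\Psi\{(v-w)^{1/2}\}$.*

*Proof.* Take finitely many sequences of the kind in (C2). By the Cramér–Wold device, they are jointly asymptotically normal along any subsequence on which their Gram matrix converges. We may therefore replace them, in expectations of bounded continuous functions, by centered normal variables with the same Gram matrix. By (C1) we may also replace $L_a$ by $\exp(S_a-\|S_a\|^2/2)$. The errors are $o(1)$ uniformly over assignments, since the sequences are arbitrary.

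(a) Fix $M>0$, and set
$$
b=\exp(Rz_\alpha-R^2/2),\qquad g=\min\{\exp(\bar S-\|\bar S\|^2/2),M\}.
$$
Then $\mathbb E_0g\le1+o(1)$. Every test satisfies $\phi L_a\le b\phi g+L_a-\min(L_a,bg)$. Since $g$ does not depend on $a$, (1) gives
$$
\mathrm{BEP}(\nu)\le b\alpha+1-\sum_a\nu(a)\,\mathbb E_0\min(L_a,bg)+o(1).
$$
Let $\Lambda_a$ and $\bar\Lambda$ be the jointly lognormal variables, each with mean one, that replace $L_a$ and $\exp(\bar S-\|\bar S\|^2/2)$. After this replacement, removing the truncation at $M$ changes the expectation by at most $b\,\mathbb E\bar\Lambda^2/M=O(1/M)$.

Write $r_a=\|S_a-\bar S\|$. Under the probability measure with density $\bar\Lambda$, the variable $\log(\Lambda_a/\bar\Lambda)$ is $N(-r_a^2/2,r_a^2)$. Hence $1-\mathbb E\min(\Lambda_a,b\bar\Lambda)=H(r_a)$, where
$$
H(r)=\Phi\Big(\frac r2-\frac{\log b}{r}\Big)-b\,\Phi\Big(-\frac r2-\frac{\log b}{r}\Big),\qquad H(0)=(1-b)_+ .
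$$
The function $H$ is continuous and strictly increasing, with derivative $\Phi'(r/2-r^{-1}\log b)$. Also, $b\alpha+H(R)=\Psi(R)$. Letting $M\to\infty$ after $n\to\infty$, we obtain, uniformly in $\nu$,
$$
\mathrm{BEP}(\nu)\le\Psi(R)+\sum_a\nu(a)\{H(r_a)-H(R)\}+o(1). \tag{S.1}
$$
This inequality holds for any fixed $R\ge0$. When $\limsup\max_ar_a\le R$, it gives both claims in (a).

(b) Put $\bar S=\sum_a\nu(a)S_a$, $T_a=S_a-\bar S$ and $\rho^2=v-w$. Averaging the bounded variable $\langle S_A,S_{A'}\rangle$ shows that $\langle S_A,\bar S\rangle\to w$ in probability and $\|\bar S\|^2\to w$. Consequently, in probability,
$$
\|T_A\|^2\to\rho^2,\qquad \langle T_A,T_{A'}\rangle\to0,\qquad \langle T_A,S_A\rangle\to\rho^2 .
$$
The upper bound follows from (S.1) with $R=\rho$. If $\rho=0$, the test $\phi\equiv\alpha$ attains it.

Suppose that $\rho>0$, and fix $\alpha'\in(0,\alpha)$. Let $Y\sim P_0$ be independent of $A,A'$. Then $(T_A,T_{A'})$ converges in distribution to $N(0,\rho^2I_2)$. The first two moments of
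$$
\tau(Y)=\nu\{a:T_a(Y)>\rho z_{\alpha'}\}
$$
therefore tend to $\alpha'$ and $\alpha'^2$, so $\tau(Y)\to\alpha'$ in probability. The test
$$
\phi(y,a)=\mathbb I\{T_a(y)>\rho z_{\alpha'},\ \tau(y)\le\alpha\}
$$
satisfies (1), and its BEP is $\mathbb E\{L_A\phi(Y,A)\}$. The pair $(T_A,\log L_A)$ has a normal limit with means $(0,-v/2)$, variances $(\rho^2,v)$ and covariance $\rho^2$. By Fatou's lemma and exponential tilting, the limit inferior of the BEP is at least $\Phi(\rho-z_{\alpha'})$. The ED-PT is at least as powerful. Letting $\alpha'\uparrow\alpha$ completes the proof. $\square$

## SM2 Proof of Proposition 1

We apply Lemma SM1 with $S_a=\sum_kS_{k,a_k}$.

*Step (i): conditions (C1) and (C2).* If $\sum_a|c_a|\le1$, then $\sum_ac_aS_a$ is the sum of the independent centered variables $\zeta_k=\sum_ac_aS_{k,a_k}$. The function $\psi(x)=(|x|-\epsilon)_+^2$ is even and convex, and $\psi(0)=0$. Hence $\mathbb E_0\psi(\zeta_k)\le\max_a\mathbb E_0\psi(S_{k,a})$. Since $x^2\mathbb I(|x|>2\epsilon)\le4\psi(x)$, (A2) gives Lindeberg's condition. The central limit theorem and a rescaling give (C2).

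Lindeberg's condition also implies $\max_k|S_{k,a_k}|\to0$ and $\sum_kS_{k,a_k}^2-\|S_a\|^2\to0$ in probability. For the second claim, note that $\sum_kS_{k,a_k}^2\mathbb I(|S_{k,a_k}|\le\epsilon)$ has variance $O(\epsilon^2)$, while the remaining terms have total expectation $o(1)$. A Taylor expansion of $\log L_a=\sum_k\log(1+S_{k,a_k})$ gives (C1).

*Step (ii): product designs.* Under $\bigotimes_k\nu_k$, both $\|S_A\|^2$ and $\langle S_A,S_{A'}\rangle$ are sums over $k$ of independent terms, bounded in absolute value by $\max_a\|S_{k,a}\|^2$. By (A2), these bounds have a bounded sum and their maximum tends to zero. The two variances therefore vanish. The two means differ by $\sum_k\rho_k^2(\nu_k)$. Part (i) follows from Lemma SM1(b), applied along subsequences on which the means converge.

*Step (iii): all designs.* Let $\bar S_k=\sum_a\nu_k^*(a)S_{k,a}$. The derivative of $\rho_k^2$ at $\nu_k^*$ toward the point mass at $a$ is $\|S_{k,a}-\bar S_k\|^2-R_k^2$, and it cannot be positive. So the ball with center $\bar S_k$ and radius $R_k$ contains every $S_{k,a}$. No smaller ball does, because the $\nu_k^*$-mean squared distance from any center is at least $R_k^2$.

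The function $\bar S=\sum_k\bar S_k$ is a convex combination of the $S_a$. By independence, $\|S_a-\bar S\|^2\le\sum_kR_k^2$ for every $a$. Lemma SM1(a) and part (i) give part (ii). $\square$

## SM3 Proof of Proposition 2

By (C1) and (C2), $\log L_1$ converges under $P_0$ to $N(-\Delta^2/2,\Delta^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give the single-arm power $\Psi(\Delta)$.

By (A3), $P_{k,0}$ is a product over patients. Under $P_{k,a}$ the treated patients have the same joint distribution as under $P_{k,1}$. The other patients are independent of them and are distributed as under $P_{k,0}$. Therefore
$$
S_{k,a}=\mathbb E_0\big[S_{k,1}\mid (Y_i)_{i:\,a_i=1}\big]=\sum_{\mathcal I}\eta_{\mathcal I}\prod_{i\in\mathcal I}a_i .
$$
Let $p_{\mathcal I}$ be the $\nu_k$-probability that all patients in $\mathcal I$ are treated. By orthogonality,
$$
\rho_k^2(\nu_k)=\sum_{\mathcal I}p_{\mathcal I}(1-p_{\mathcal I})\|\eta_{\mathcal I}\|^2\le\tfrac14\|S_{k,1}\|^2 .
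$$
The all-or-none design has $p_{\mathcal I}=1/2$ for every $\mathcal I$, so $R_k=\|S_{k,1}\|/2$. Independent assignments have $p_{\mathcal I}=p^{|\mathcal I|}$. Proposition 1 gives the remaining claims. $\square$

## SM4 Auxiliary results for normally distributed outcomes

*A tangent inequality.* For $s\ge0$ and $\lambda\in[0,1]$, define
$$
F_s(x)=\int_0^x\frac{z\,dz}{1+sz},\qquad G_s(p)=F_s\{t(p)\}-F_s(\lambda p^2).
$$
Note that $t(p)-\lambda p^2=p(1-p)$. Direct calculation gives $G_0=J_\lambda^2/2$ and $C(\lambda,s)=\frac12s^2\max_pG_s(p)$.

**Lemma SM2.** *The function $G_s$ has exactly one stationary point $p_*$ in $(0,1)$, and this is its maximizer on $[0,1]$. With $u=p_*^2$,*
$$
F_s\{t(p)\}-F_s(\lambda u)-\lambda F_s'(\lambda u)(p^2-u)\le G_s(p_*)\qquad\text{for all }p\in[0,1]. \tag{S.2}
$$
*Unless $(s,\lambda)=(0,1)$, equality holds only at $p=p_*$. For $s=0$, $p_*=p_\lambda$.*

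*Proof.* The function $G_s$ vanishes at $0$ and $1$ and is positive in between, so it has an interior maximum. Let $p_*$ be any stationary point in $(0,1)$. Set $\kappa=1-\lambda$ and $f(x)=F_s\{t(\sqrt x)\}$. Then
$$
f'(p^2)=\frac{(1-\kappa p)(1-2\kappa p)}{2\{1+s\,t(p)\}} .
$$
Where $2\kappa p\le1$, the numerator is nonnegative and nonincreasing, and the denominator is nondecreasing. Thus $f'$ is nonincreasing there, and strictly decreasing unless $s=\kappa=0$. Where $2\kappa p>1$ and $p<1$, $f'$ is negative.

Stationarity means that
$$
f'(u)=\lambda F_s'(\lambda u)=\frac{\lambda^2u}{1+s\lambda u}\ge0, \tag{S.3}
$$
so $2\kappa p_*\le1$. It follows that $f'\ge f'(u)$ to the left of $u$ and $f'\le f'(u)$ to the right. Hence $f(p^2)\le f(u)+f'(u)(p^2-u)$. This is (S.2), with the stated strictness.

Since $F_s$ is convex, $G_s(p)$ is at most the left side of (S.2). Every stationary point is thus the unique maximizer, except possibly when $(s,\lambda)=(0,1)$. In that case $G_0(p)=p^2(1-p^2)/2$ and uniqueness is immediate. For $s=0$, (S.3) reads $2(2\lambda-1)p^2+3(1-\lambda)p=1$, whose root in $(0,1)$ is $p_\lambda$. $\square$

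*Matrix identities.* Under $P_0$ the covariance of $Y$ is $\Sigma=I_n+\lambda^{-1}(1-\lambda)UU^\intercal$, with inverse $I_n-(1-\lambda)UU^\intercal$. Define
$$
\xi=\Sigma^{-1/2}(Y-\mu),\qquad V_a=\Sigma^{-1/2}D_aU,\qquad M_a=sV_aV_a^\intercal .
$$
Under $P_a$ we have $\xi\sim N(0,I_n+M_a)$. Writing $a\wedge a'$ for the coordinatewise minimum,
$$
V_{a'}^\intercal V_a=B_{a\wedge a'}-(1-\lambda)B_{a'}B_a,\qquad V_1=\sqrt\lambda\,U,\qquad V_1^\intercal V_a=\lambda B_a. \tag{S.4}
$$
Let $p_1,\dots,p_K\in[0,1]$ be the eigenvalues of $B_a$. Those of $V_a^\intercal V_a$ are $t(p_k)\in[0,1]$.

*Complete randomization.* Let $A,A'$ be independent complete randomizations with treated fraction $\bar p\to p$. If $U_i^\intercal$ is row $i$ of $U$, then $B_a=\sum_ia_iU_iU_i^\intercal$. The vectors $A$ and $A\wedge A'$ have exchangeable binary coordinates with nonpositive covariances. Their covariance matrices therefore have operator norm at most $1/2$. For every fixed $x\in\mathbb R^K$ this gives
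$$
\mathbb E\|(B_A-\bar pI_K)x\|^2\le\sum_i\|U_i\|^2(U_i^\intercal x)^2\le h\|x\|^2 .
$$
The same bound holds for $B_{A\wedge A'}-\bar p^2I_K$. All the matrices $B_a$ have operator norm at most one. Under (B2), (S.4) now yields
$$
V_A^\intercal V_A\approx t(p)I_K,\qquad V_{A'}^\intercal V_A\approx\lambda p^2I_K,\qquad V_1^\intercal V_A\approx\lambda pI_K. \tag{S.5}
$$
Here $\approx$ means that the difference $N$ satisfies $\sup_{\|x\|=1}\mathbb E\|Nx\|^2\to0$. In particular, $\mathbb E\|N\|_F^2=o(K)$.

## SM5 Proof of Proposition 3 and Corollary 1

We apply Lemma SM1 with $S_a=(\xi^\intercal M_a\xi-\mathrm{tr}\,M_a)/2$. The inner products are
$$
\langle S_a,S_{a'}\rangle=\tfrac12s^2\|V_{a'}^\intercal V_a\|_F^2\le\tfrac12Ks^2=O(1). \tag{S.6}
$$
Let $x_k=s\,t(p_k)\le s$. Diagonalizing $M_a$ gives variables $Z_k$, independent and standard normal under $P_0$, such that
$$
\log L_a=\frac12\sum_k\Big\{\frac{x_kZ_k^2}{1+x_k}-\log(1+x_k)\Big\},\qquad S_a=\frac12\sum_kx_k(Z_k^2-1).
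$$
The variable in (C1) has mean $O(Ks^3)$ and variance $O(Ks^4)$, and both tend to zero. A combination as in (C2) is a centered quadratic form in $\xi$. Its matrix has bounded Frobenius norm and operator norm $O(s)\to0$, so Lyapunov's theorem gives (C2).

*Part (i).* By (S.5) and (S.6), $\|S_A\|^2\to c^2t(p)^2$ and $\langle S_A,S_{A'}\rangle\to c^2\lambda^2p^4$ in probability. The difference is $c^2J_\lambda(p)^2$, and Lemma SM1(b) applies.

*Parts (ii) and (iii).* Let $u=p_\lambda^2$ and $\bar S=uS_1$. This is a convex combination of $S_1$ and $S_0=0$. By (S.4) and (S.6), uniformly in $a$,
$$
\|S_a-\bar S\|^2=\frac{c^2}{K}\sum_k\big\{t(p_k)^2-2\lambda^2up_k^2+\lambda^2u^2\big\}+o(1).
$$
Each summand is twice the left side of (S.2) with $s=0$, so it is at most $J_\lambda(p_\lambda)^2$. Lemma SM1(a) and part (i) give (ii).

Suppose that $\lambda<1$, and fix $\epsilon>0$. By strictness and compactness, the summand is below its maximum by a fixed positive amount whenever $|p_k-p_\lambda|\ge\epsilon$. For an optimal design, Lemma SM1(a) forces the proportion of such eigenvalues to vanish in probability. This proves (iii).

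*Part (iv).* By Chebyshev's inequality the prior probability of $\Gamma$ tends to one. The minimum power over $\Gamma$ of any design and test is therefore at most $\mathrm{BEP}^*+o(1)$.

For attainment, take $p=p_\lambda$ and $\rho=cJ_\lambda(p)$. Use the permutation test with statistic $T_a=S_a-p^2S_1$, and put $N_a=M_a-p^2M_1$. Fix any sequence $\gamma\in\Gamma$. Then $\xi=V_A\gamma+Z$, where $Z\sim N(0,I_n)$ is independent of $A$, and
$$
T_a(\xi)=T_a(Z)+Z^\intercal N_aV_A\gamma+\frac s2\big(\|V_a^\intercal V_A\gamma\|^2-p^2\|V_1^\intercal V_A\gamma\|^2\big).
$$
Let $A',A''$ be further independent draws from the design, and evaluate this expression at $a=A,A',A''$.

- By (S.5) and (S.6), $\|T_A\|^2\to\rho^2$ and $\langle T_A,T_{A'}\rangle\to0$ in probability. By (C2), the three first terms converge jointly to $N(0,\rho^2I_3)$.
- The second terms have mean zero and variance $O(s^2\|\gamma\|^2)=O(Ks^3)\to0$.
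- By (S.5) and $s\|\gamma\|^2/2\to c^2$, the third terms tend in probability to $\rho^2$, $0$ and $0$.

As in Lemma SM1(b), the independence of the limits for $A'$ and $A''$ implies that the permutation distribution converges in probability to $N(0,\rho^2)$. The critical value tends to $\rho z_\alpha$, while the observed statistic converges to $N(\rho^2,\rho^2)$. The power tends to $\Psi(\rho)$. Since the sequence in $\Gamma$ was arbitrary, (iv) follows.

*Corollary 1.* The optimal noncentrality is $c\,e(\lambda)/4$, where $c$ is proportional to $n$. We have $e(0)=1$ and $e(1)=2$. The function $e$ is increasing because $J_\lambda(p)$ increases with $\lambda$. The denominator of $p_\lambda$ is decreasing because $(9\lambda-1)^2<9(9\lambda^2-2\lambda+1)$. $\square$

## SM6 Proof of Proposition 4

Let $p_*=p_{\lambda,s}$ and $u=p_*^2$ be as in Lemma SM2.

*Part (i).* Let $Q$ be the distribution under which $\xi\sim N(0,I_n+s\lambda uUU^\intercal)$. It describes a trial with no treatment effects whose control coefficients carry an additional $N(0,usI_K)$ discrepancy. The formula for the Kullback–Leibler divergence between normal distributions, together with (S.4), gives
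$$
\mathrm{KL}(P_a\|Q)=\frac12\sum_k\left[s\,t(p_k)-\log\frac{1+s\,t(p_k)}{1+s\lambda u}-\frac{s\lambda u}{1+s\lambda u}(1+s\lambda p_k^2)\right].
$$
Each bracket equals $s^2$ times the left side of (S.2) at $p=p_k$. Thus $\mathrm{KL}(P_a\|Q)\le KC$ for every $a$. The divergence of the joint distribution of $(A,Y)$ from $\nu\otimes Q$ is then at most $KC$, and this divergence is an upper bound on $\mathrm{MI}(\nu)$.

For $0<b<1$, a valid $p$-value satisfies $\mathbb E_{\nu\otimes Q}(\mathtt{pv}^{-b})\le1/(1-b)$. The variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ gives
$$
b\,\mathbb E(-\log\mathtt{pv})\le KC-\log(1-b).
$$
Take $b=(KC+1)/(KC+2)$ and use $\log(KC+2)\le KC+1$.

*Part (ii).* Uniqueness is part of Lemma SM2. For $0<p<1/2$ we have $t'(p)>2\lambda p$ and $F_s'\{t(p)\}>F_s'(\lambda p^2)\ge0$. Hence $G_s'(p)>0$, and $p_*\ge1/2$. Next, (S.3) and $t(p_*)\ge\lambda p_*^2$ imply
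$$
(1-\kappa p_*)(1-2\kappa p_*)\ge2\lambda^2p_*^2 .
$$
This says that $G_0'(p_*)\ge0$, so $p_*\le p_\lambda$ by Lemma SM2.

The function $x\mapsto F_s(\sqrt x)$ is concave and vanishes at zero, so it is subadditive. Since $t(p)^2=\lambda^2p^4+J_\lambda(p)^2$,
$$
G_s(p)\le F_s\{J_\lambda(p)\}\le F_s\{e(\lambda)/4\}.
$$
Multiplying by $s^2/2$ gives $C(\lambda,s)\le C\{0,e(\lambda)s\}$, because $C(0,s)=\{s/4-\log(1+s/4)\}/2$.

*Part (iii).* By Markov's inequality, the $p$-value of the ED-PT satisfies
$$
\mathtt{pv}=\nu\{a:m(Y,a)\ge m(Y,A)\}\le\frac{\sum_a\nu(a)m(Y,a)}{m(Y,A)} .
$$
Taking logarithms and expectations gives $\mathbb E(-\log\mathtt{pv})\ge\mathrm{MI}(\nu)$.

Now let $p=p_*$, and let $A'\sim\nu$ be independent of $(A,Y)$. Then $\mathrm{MI}(\nu)$ is the divergence of the distribution of $(A,\xi)$ from that of $(A',\xi)$. Apply to both the map
$$
(a,\xi)\mapsto\left(\frac{V_1^\intercal\xi}{\sqrt\lambda},\ \frac{(V_a-pV_1)^\intercal\xi}{\sqrt{p(1-p)}}\right)\in\mathbb R^{2K}.
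$$
Given $(A,A')$ the images are centered normal vectors, and (S.5) determines their limiting covariances. The first image converges in distribution to $K$ independent copies of $N(0,I_2+svv^\intercal)$, where $v^\intercal=(\sqrt\lambda\,p,\sqrt{p(1-p)})$. The second converges to $K$ independent copies of $N\{0,\mathrm{diag}(1+s\lambda p^2,1)\}$. The divergence between these limits is
$$
\frac K2\left\{sp(1-p)-\log\frac{1+s\,t(p)}{1+s\lambda p^2}\right\}=KC .
$$
The divergence cannot increase under a measurable map, and it is jointly lower semicontinuous under weak convergence. Hence $\liminf\mathrm{MI}(\nu)\ge KC$, and part (i) gives the limit. $\square$
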